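\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theo}{Theorem}
\newtheorem{pro}{Proposition}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\theoremstyle{remark}
\newtheorem{rem}{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\cB}{\mathcal B}
\newcommand{\cM}{\mathcal M}
\newcommand{\ind}{\mathbf 1}
\newcommand{\eps}{\varepsilon}

\title{The Exact Worst-Case Rate of the Approximating Scheme for Optimal Multi-Modes Switching with Risk of Default and Bounded Profits}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The value of the $m$-modes switching problem with risk of default is the limit of the values obtained with at most $n$ switches. We find the best geometric rate for this convergence when the state is an uncontrolled diffusion with Lipschitz coefficients, the data are continuous, the profits $\psi_i$ are bounded with $\max_i\psi_i^+-\min_i\psi_i\le L$, and the switching costs lie between $\alpha>0$ and $\beta\le\infty$. The worst-case ratio is the root $p\in(0,1)$ of
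$$\frac{p}{1-p}+\frac1{1-p^{m-1}}=K.$$
Here $K=\min(LT,\beta)/\alpha$ in finite horizon $T$, $K=L/(r\alpha)$ in infinite horizon with discount rate $r$, and we assume $K>1$. The upper bound holds for every bounded continuous initial guess satisfying the terminal condition. For every $m\ge2$ and in each horizon, a single one-dimensional example attains the ratio.
\end{abstract}

\noindent{\bf AMS Classification subjects}: 60G40; 93E20; 49L25; 65K15.

\noindent{\bf Keywords}: Switching; Default; Iterated optimal stopping; Snell envelope; Variational inequalities; Rate of convergence.

\section{Introduction}

This paper is about the iteration which produces the solutions of two systems with inter-connected obstacles, indexed by $i\in\{1,\dots,m\}$, $m\ge2$:
\begin{align}
&\min\{v_i-\cM_iv,\ -\partial_tv_i-{\cal A}v_i-\psi_i\}=0,\qquad v_i(T,\cdot)=0,\label{sys1}\\
&\min\{v_i-\cM_iv,\ rv_i-{\cal A}v_i-\psi_i\}=0.\label{sys2}
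\end{align}
The operator $\cal A$ generates a diffusion $X$, the same in all modes, and
$$\cM_iw=\max_{j\ne i}(w_j-g_{ij})\vee(-F_i).$$

One may think of a power plant whose earnings depend on market factors $X$. Mode $i$ earns $\psi_i$ per unit time, a change from $i$ to $j$ costs $g_{ij}\ge\alpha>0$, and closing for good (default) costs $F_i\ge0$. Then $v_i$ is the value of the plant in mode $i$. Let $v_i^n$ be its value when at most $n$ changes of mode are allowed. One obtains $v^{n+1}$ from $v^n$ by solving $m$ optimal stopping problems. Two questions arise:

$(i)$ how much can a manager lose by being limited to $n$ switches?

$(ii)$ how does this loss depend on the number of modes, on default and on the variability of the costs?

\medskip
The scheme goes back to Bensoussan and Lions \cite{BL}. It was applied to switching by Carmona and Ludkovski \cite{CL} and by Djehiche, Hamad\`ene and Popier \cite{DHP}. Default was included for two modes in \cite{DH}. We work in the model of El Asri \cite{E}, who treats $m$ modes, state-dependent costs and both horizons. His Propositions 1 and 2 state the convergence of the scheme without a rate.

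Rates have come from two directions. The probabilistic one bounds moments of the number of switches, as in \cite{GKP}, and leads to polynomial rates. The analytic one is the convexity argument of Hanouzet and Joly \cite{HJ}, which gives a geometric rate for bounded data. The results closest to ours are its extensions by Reisinger and Zhang (\cite[Theorem 3.4]{RZ1}, \cite[Proposition 4.1]{RZ2}), which also cover nonlinear and mode-dependent operators. If $L$ bounds $\max_i\psi_i^+-\min_i\psi_i$, this argument gives in our setting the ratio $K/(K+1)$, with $K=LT/\alpha$ or $K=L/(r\alpha)$ (see Lemma \ref{hj}). These estimates do not depend on $m$, and they leave open how far the ratio can be lowered.

We settle this question for continuous data with bounded profits. The function
\begin{equation}\label{kappa}
\kappa_m(q)=\frac q{1-q}+\frac1{1-q^{m-1}}=\frac{1-q^m}{(1-q)(1-q^{m-1})}
\end{equation}
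is an increasing homeomorphism from $[0,1)$ onto $[1,\infty)$. Let $p_m$ be its inverse.
\begin{itemize}
\item In finite horizon, with costs in $[\alpha,\beta]$ and $K=\min(LT,\beta)/\alpha>1$, the worst value of $\limsup_n\|v-v^n\|^{1/n}$ is $p_m(K)$. It is attained with $X$ a Brownian motion and with the same constant profit in all modes. In that example default is the only reason to switch.
\item In infinite horizon, with $K=L/(r\alpha)>1$, the worst error is $p_m(K)^n$ up to factors independent of $n$. It is attained with constant costs, so an upper bound on the costs does not help.
\end{itemize}
From (\ref{kappa}) one reads that
$$\frac{K-1}{K+1}=p_2(K)<p_3(K)<\cdots<\lim_{m\to\infty}p_m(K)=\frac{K-1}K<\frac K{K+1},$$
and that $1-p_m(K)\sim\frac m{(m-1)K}$ as $K\to\infty$. Thus the classical ratio is never optimal in this model, and for large $K$ its exponent can be improved by the factor $m/(m-1)$ and no more. To our knowledge the exact ratio has not appeared in the literature.

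The difficulty in the upper bound is that an optimal strategy may visit the modes in any random order. We attach weights to the unused modes and update them at each switch so that a weighted sum of value differences is a supermartingale. We then show that no order of visits makes the weights grow at a smaller rate than $1/p_m(K)$. In the examples the modes are visited cyclically.

Section 2 gives the assumptions and defines the scheme. Section 3 contains the estimates common to both horizons. Section 4 proves the upper and lower bounds in finite horizon, and Section 5 does so in infinite horizon.

\section{Assumptions and formulation of the problem}

\noindent{\bf In finite horizon}

Here $T<\infty$ and $r=0$. The data are functions of $(t,x)\in[0,T]\times\R^d$.

\medskip
{\bf H1}: $b$ and $\sigma$ are continuous, and Lipschitz in $x$ uniformly in $t$.

{\bf H2}: $\psi_i$, $g_{ij}$, $F_i$ are continuous, $F_i\ge0$ and $g_{ij}\ge\alpha>0$. The $\psi_i$ are bounded and $\max_i\psi_i^+-\min_i\psi_i\le L$ at every point.

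\medskip\noindent We assume $LT>\alpha$. The next condition is used only where it is mentioned.

\medskip
{\bf H3}: $g_{ij}\le\beta$ for all $i\ne j$, where $\alpha\le\beta<\infty$.

\medskip\noindent{\bf In infinite horizon}

Here $T=\infty$ and $r>0$. We assume H1, H2 and $L>r\alpha$, and all functions are independent of $t$.

\medskip\noindent{\bf The scheme}

Let $B$ be a Brownian motion with its completed filtration. Let $X=X^{t,x}$ solve $dX_s=b\,ds+\sigma\,dB_s$ with $X_t=x$. Put $D_t=T-t$ in finite horizon and $D_t=1/r$ in infinite horizon. Let $\cB$ be the space of bounded continuous functions $w=(w_1,\dots,w_m)$, vanishing at $t=T$ if $T<\infty$, with the supremum norm $\|\cdot\|$. Inequalities are componentwise, and a scalar function is identified with the vector having that function in every component. Define
\begin{equation}\label{Q}
(Qw)_i(t,x)=\sup_{t\le\tau\le T}E\Big[\int_t^\tau e^{-r(s-t)}\psi_i(s,X_s)ds+e^{-r(\tau-t)}\cM_iw(\tau,X_\tau)\ind_{\tau<T}\Big],
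\end{equation}
where $\tau$ runs over stopping times. Let $v^0$ be given by the same formula with $-F_i$ in place of $\cM_iw$, and let $v^n=Q^nv^0$. This is the scheme of \cite{E}, with the default cost carrying the sign that it has in (\ref{sys1}) and (\ref{sys2}).

Throughout, $v$ denotes the fixed point of $Q$ in $\cB$, given by Lemma \ref{hj}. It is the value of the switching problem and a bounded viscosity solution of the corresponding system. Our proofs use only the identity $v=Qv$.

\begin{rem}
In infinite horizon the class of solutions matters. If $d=1$, $b=0$, $\sigma(x)=\sqrt r\,x$ and $\psi_i=F_i=0$, then $v_i=cx^2$ solves (\ref{sys2}) for every $c\ge0$. The uniqueness statement of \cite{E} for solutions of polynomial growth therefore needs a condition linking $r$ to the growth exponent. We do not use that statement.
\end{rem}

\section{The optimal $m$-states switching problem}

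\subsection{The scheme and its greedy strategies}

A strategy started at $(t,x)$ in mode $\xi_0=i$ makes $N$ switches, at stopping times $t=\tau_0\le\tau_1\le\dots\le\tau_N$. At time $\tau_l<T$ it chooses a mode $\xi_l\ne\xi_{l-1}$. It defaults at a stopping time $\gamma\ge\tau_N$, where $\gamma=T$ means no default. With $\xi(s)$ the mode at time $s$, its profit is
\begin{align*}
J=E\Big[&\int_t^\gamma e^{-r(s-t)}\psi_{\xi(s)}(s,X_s)ds-\sum_{l=1}^Ne^{-r(\tau_l-t)}g_{\xi_{l-1}\xi_l}(\tau_l,X_{\tau_l})\\
&-e^{-r(\gamma-t)}F_{\xi_N}(\gamma,X_\gamma)\ind_{\gamma<T}\Big].
\end{align*}

We use the following standard facts on optimal stopping with a bounded continuous reward (\cite[Appendix D]{KS}, \cite[Section 2]{PS}, \cite[Chapter 3]{Kr}). If $w\in\cB$ and $u=Qw$, then $u\in\cB$, $u_i\ge\cM_iw$, and
\begin{equation}\label{snell}
e^{-r(s-t)}u_i(s,X_s)+\int_t^se^{-r(s'-t)}\psi_i(s',X_{s'})ds'
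\end{equation}
is a bounded continuous supermartingale. It is a martingale from any stopping time up to the next time at which $u_i=\cM_iw$, or up to $T$ if there is none. To reduce (\ref{Q}) to the standard setting, replace $\cM_iw$ by its maximum with $-(\|\psi\|+1)D_t$. The new obstacle is bounded and continuous, and vanishes at $T$ if $T<\infty$. Neither $u$ nor the contact set before $T$ is changed.

Put
$$H(t,x)=E\int_t^Te^{-r(s-t)}\max_i\psi_i^+(s,X_s)ds,\qquad w^\flat=H-LD_t.$$
By H2, never stopping earns at least $w^\flat$ in any mode. Hence $Qw\ge w^\flat$ for all $w$. For the same reason it is never useful to stop for the reward $w^\flat-g_{ij}$, so that $v^0=Qw^\flat$.

The next lemma is the argument of Hanouzet and Joly \cite{HJ}, adapted to our setting.

\begin{lem}\label{hj}
$Q$ has a unique fixed point $v\in\cB$, and $w^\flat\le v^n\le v\le H$. For every $w\in\cB$, $\|Q^nw-v\|$ tends to $0$ geometrically.
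\end{lem}

\begin{proof}
Formula (\ref{Q}) makes sense for all bounded continuous $w$, and $Q$ is monotone, convex and nonexpansive. Let $A\ge0$ and $G=H+A+\alpha$. Since $\cM_iG\le H+A$, we have $QG\le G-\alpha$. So $Q$ preserves the closed set $\cB_A=\{w\in\cB:w^\flat\le w\le H+A\}$. Every $Qw$ with $w\in\cB$ lies in some $\cB_A$.

Let $w,w'\in\cB_A$ satisfy $w-w'\le\theta(G-w')$ with $\theta\in[0,1]$. By monotonicity and convexity,
$$Qw-Qw'\le\theta(G-\alpha-Qw')\le\theta q\,(G-Qw'),\qquad q=\frac{A+LD_0}{A+LD_0+\alpha}.$$
Starting from $\theta=1$ we get $\|Q^nw-Q^nw'\|\le(A+LD_0+\alpha)q^n$. This gives the fixed point, its uniqueness and the geometric convergence. Taking $A=0$ shows that $w^\flat\le v\le H$, and then $v^n=Q^{n+1}w^\flat\le v$.
\end{proof}

Let $w\in\cB$, $n\ge1$ and $u^l=Q^{n-l}w$ for $0\le l\le n$. The {\it greedy strategy for $(w,n)$} proceeds in stages $l=0,\dots,n-1$. Stage $l$ starts at $\tau_l$ in mode $\xi_l$ and ends at
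$$\tau_{l+1}=\inf\{s\ge\tau_l:\ u^l_{\xi_l}(s,X_s)=\cM_{\xi_l}u^{l+1}(s,X_s)\}\wedge T.$$
If $\tau_{l+1}=T$ the strategy ends. Otherwise it defaults if the obstacle equals $-F_{\xi_l}$, and if not it switches to the first index $\xi_{l+1}$ attaining the obstacle. Thus $N\le n$, and $\{N=n\}$ is the event that all $n$ switches are made.

For every $w'\in\cB$, this strategy satisfies
\begin{equation}\label{diff}
(Q^nw-Q^nw')_i(t,x)\le\|w-w'\|\,E[e^{-r(\tau_n-t)};N=n].
\end{equation}
Indeed, let $\Delta^l=u^l-Q^{n-l}w'$. By (\ref{snell}), the discounted value of $\Delta^l_{\xi_l}$ is a submartingale during stage $l$. If the stage ends with a switch, then $\Delta^l_{\xi_l}\le\Delta^{l+1}_{\xi_{l+1}}$ at that time. If it ends otherwise, the final value is nonpositive. Chaining the stages gives (\ref{diff}).

The greedy strategy for $(w^\flat,n+1)$ never makes its last switch, because $v^0_i>w^\flat-g_{ij}$. By (\ref{snell}) its profit is $v^n_i(t,x)$, and no strategy with at most $n$ switches does better.

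\subsection{Weights on the unused modes}

Fix $K>1$ and a sequence of modes $\xi_0,\xi_1,\dots$ with $\xi_{l+1}\ne\xi_l$. At each stage the $m-1$ modes not in use carry positive weights, initially all equal to $1$. Suppose that the weights have sum $S$, and that we switch from $c$ to a mode $c'$ of weight $a$. We then delete the weight of $c'$, give $c$ the weight
\begin{equation}\label{update}
\hat a=\frac{Ka+S}{K-1},
\end{equation}
and leave the others unchanged. Note that
\begin{equation}\label{ident}
S+\hat a=K(\hat a-a),\qquad 0<\hat a-a=\frac{S+a}{K-1}\le\frac{2S}{K-1}.
\end{equation}

\begin{lem}\label{weights}
For every sequence of modes, the sum $S_n$ of the weights after $n$ switches satisfies $S_n\ge(m-1)\,p_m(K)^{-n}$.
\end{lem}

\begin{proof}
Let $n\ge1$ and $p=p_m(K)$. Let $P_l$ be the product of the weights after $l$ switches, and $s_l$ the value of $a/S$ at the $l$-th switch. By (\ref{update}),
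$$\frac{S_l}{S_{l-1}}=\frac{K+s_l}{K-1},\qquad\frac{P_l}{P_{l-1}}=\frac{K+1/s_l}{K-1}.$$
Let $s$ be the geometric mean of $s_1,\dots,s_n$. The function $y\mapsto\log(K+e^y)$ is convex, so
$$\frac{S_n}{m-1}\ge\Big(\frac{K+s}{K-1}\Big)^n,\qquad P_n\ge\Big(\frac{K+1/s}{K-1}\Big)^n.$$
Also $S_n/(m-1)\ge P_n^{1/(m-1)}$ by the inequality of arithmetic and geometric means. Therefore
\begin{equation}\label{max}
\Big(\frac{S_n}{m-1}\Big)^{1/n}\ge\max\Big\{\frac{K+s}{K-1},\ \Big(\frac{K+1/s}{K-1}\Big)^{1/(m-1)}\Big\}.
\end{equation}
From (\ref{kappa}) we have $K-1=(p+p^{m-1}-2p^m)/((1-p)(1-p^{m-1}))$. It follows that
$$\frac{K-1}p-K=\frac{p^{m-2}(1-p)}{1-p^{m-1}}=:s^*,\qquad\frac{K-1}{p^{m-1}}-K=\frac1{s^*}.$$
So both terms in (\ref{max}) equal $1/p$ at $s=s^*$. The first increases with $s$ and the second decreases, hence their maximum is at least $1/p$.
\end{proof}

\subsection{The number of switches}

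We consider two choices of a function $\mu$ and of constants $\lambda$ and $K>1$:
\begin{itemize}
\item[(A)] in either horizon, $\mu(s)=LD_s$, $\lambda=r$ and $K=LD_0/\alpha$;
\item[(B)] in finite horizon under H3, $\mu=\beta+\delta$, $\lambda=L/\delta$ and $K=(\beta+\delta)/\alpha$, where $\delta>0$.
\end{itemize}
In both cases $\mu\le K\alpha$. In case (A), Lemma \ref{hj} gives $|v_i-v_j|\le\mu$. In case (B), the inequalities $v_i\ge\cM_iv$ give $|v_i-v_j|\le\mu-\delta$.

\begin{pro}\label{tail}
Let $w\in\cB$, $n\ge1$ and $\eps_l=\|Q^{n-l}w-v\|$, and assume $\eps_n\le\alpha/6$. In cases (A) and (B), the greedy strategy for $(w,n)$ satisfies
$$E[e^{-\lambda(\tau_n-t)};N=n]\le\frac{2K\alpha+4\eps_0}{\alpha-3\eps_n}\,\exp\Big(C_0\sum_{l=1}^n\eps_l\Big)\,p_m(K)^{n-1},$$
where $C_0=4(3K+2)/(\alpha(K-1))$. For $w=v$ the right side is $2Kp_m(K)^{n-1}$.
\end{pro}

\begin{proof}
Since $Q$ is nonexpansive, $\eps_l\le\eps_{l+1}$. On $\{N\ge l\}$ define, for every mode $j$,
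$$z^l_j(s)=\mu(s)+2\eps_l+(u^l_j-u^l_{\xi_l})(s,X_s).$$
Then $z^l_j\ge0$, and $z^l_j\ge\delta$ in case (B). Let $a^l_j$, $j\ne\xi_l$, be the weights determined by $\xi_0,\dots,\xi_l$. They are known at time $\tau_l$ and take finitely many values. Put
$$W_l(s)=e^{-\lambda(s-t)}\sum_{j\ne\xi_l}a^l_jz^l_j(s).$$

{\it Step 1: during a stage.} Let $l<n$. On $[\tau_l,\tau_{l+1}]$ the process (\ref{snell}) for $u^l_j$ is a supermartingale, and that for $u^l_{\xi_l}$ is a martingale. Moreover $\psi_{\xi_l}-\psi_j\le L$. In case (A) we have $d(e^{-rs}\mu(s))=-Le^{-rs}ds$, so $e^{-rs}z^l_j(s)$ is a supermartingale there. In case (B), $z^l_j(s)-Ls$ is a supermartingale and $\lambda z^l_j\ge L$, so integration by parts shows that $e^{-\lambda s}z^l_j(s)$ is one too. As $W_l\ge0$, we obtain
\begin{equation}\label{step1}
E[W_l(\tau_{l+1});N\ge l+1]\le E[W_l(\tau_l);N\ge l].
\end{equation}

{\it Step 2: at a switch.} Suppose that stage $l$ ends with a switch from $c$ to $c'$. All quantities below are evaluated at $\tau_{l+1}$. Write $\eps=\eps_{l+1}$, $\alpha'=\alpha-3\eps\ge\alpha/2$ and $\mu'=\mu+2\eps$. We have $u^{l+1}_{c'}=u^l_c+g_{cc'}\ge u^l_c+\alpha$ and $u^{l+1}_j-u^l_j\le\eps+\eps_l$. Hence
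$$0\le z^{l+1}_j\le z^l_j-\alpha'\qquad\text{for every mode }j.$$
In particular, with $S=S_l$,
\begin{equation}\label{low}
e^{\lambda(\tau_{l+1}-t)}W_l\ge\alpha'S.
\end{equation}
Since $z^l_c\le\mu'$ and $z^{l+1}_{c'}=\mu'$, we also get $z^{l+1}_c\le\mu'-\alpha'$ and $z^l_{c'}\ge\mu'+\alpha'$. With $a=a^l_{c'}$, the relations (\ref{ident}) now give
\begin{align*}
e^{\lambda(\tau_{l+1}-t)}(W_{l+1}-W_l)&\le-\alpha'(S-a)+\hat a(\mu'-\alpha')-a(\mu'+\alpha')\\
&=(\hat a-a)(\mu'-K\alpha')\le\frac{2S}{K-1}(3K+2)\eps.
\end{align*}
Together with (\ref{low}), this yields
\begin{equation}\label{step2}
W_{l+1}(\tau_{l+1})\le(1+C_0\eps_{l+1})W_l(\tau_{l+1}).
\end{equation}

{\it Step 3: conclusion.} We have $W_0(t)\le(m-1)(2K\alpha+4\eps_0)$. By (\ref{step1}) and (\ref{step2}),
$$E[W_{n-1}(\tau_n);N=n]\le(m-1)(2K\alpha+4\eps_0)\exp\Big(C_0\sum_{l=1}^n\eps_l\Big).$$
On $\{N=n\}$, (\ref{low}) and Lemma \ref{weights} give
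$$W_{n-1}(\tau_n)\ge e^{-\lambda(\tau_n-t)}(\alpha-3\eps_n)(m-1)p_m(K)^{1-n}.$$
The two inequalities prove the claim.
\end{proof}

\subsection{The regret of a strategy}

The lower bounds rest on the usual verification computation, which we record in the form we need.

\begin{lem}\label{regret}
Let $u\in\cB$ satisfy $u_i\ge\cM_iu$, and let $\rho_i\ge0$ be continuous. Assume that for all $i,t,x$ the process (\ref{snell}), with $\psi_i+\rho_i$ in place of $\psi_i$, is a uniformly integrable martingale.

$(a)$ For all $i,t,x,n$ there is a strategy with at most $n$ switches such that $(u_i-v^n_i)(t,x)=E[R]$, where the regret $R$ is the sum of nonnegative terms
\begin{align*}
R={}&\int_t^\gamma e^{-r(s-t)}\rho_{\xi(s)}(s,X_s)ds+\sum_{l=1}^Ne^{-r(\tau_l-t)}(u_{\xi_{l-1}}-u_{\xi_l}+g_{\xi_{l-1}\xi_l})(\tau_l,X_{\tau_l})\\
&+e^{-r(\gamma-t)}(u_{\xi_N}+F_{\xi_N})(\gamma,X_\gamma)\ind_{\gamma<T}.
\end{align*}

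$(b)$ If $u_i=\cM_iu$ wherever $\rho_i>0$, then $u=v$.
\end{lem}

\begin{proof}
Optional stopping between consecutive decisions gives $J=u_i(t,x)-E[R]$ for every strategy with at most $n$ switches. One such strategy has $J=v^n_i(t,x)$, which proves $(a)$. Optional stopping also gives $u\ge Qu$. Under the hypothesis of $(b)$, the first time at which $u_i=\cM_iu$ achieves equality, because $\rho_i$ vanishes before it.
\end{proof}

In the examples, modes are numbered modulo $m$ and $e_k$ is the $k$-th unit vector of $\R^m$. For $q\in(0,1)$ and $k\in\mathbb Z$ we use the probability vectors
$$\pi^k(q)=(1-q)\sum_{l\ge0}q^le_{k+l}.$$
Their coordinates are $\pi^k_{k+l}=(1-q)q^l/(1-q^m)$ for $0\le l<m$. The largest is $\pi^k_k$, the smallest is $\pi^k_{k-1}>0$, and
\begin{equation}\label{pi}
\pi^k=(1-q)e_k+q\pi^{k+1},\qquad\pi^k_k-\pi^k_{k-1}=1/\kappa_m(q).
\end{equation}

\section{The exact rate of convergence in finite horizon}

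\begin{theo}\label{upfin}
Assume H1 and H2 with $T<\infty$ and $LT>\alpha$. Let $w\in\cB$. Below, $C$ is a constant independent of $n$.

$(i)$ With $K=LT/\alpha$, for all $n\ge0$,
$$0\le v-v^n\le2\alpha K^2p_m(K)^n,\qquad\|Q^nw-v\|\le Cp_m(K)^n.$$

$(ii)$ Under H3, for $\delta>0$ and $K=(\beta+\delta)/\alpha$, for all $n\ge0$,
$$v-v^n\le2LTKe^{LT/\delta}p_m(K)^n,\qquad\|Q^nw-v\|\le Cp_m(K)^n.$$
Consequently $\limsup_n\|Q^nw-v\|^{1/n}\le p_m(\min(LT,\beta)/\alpha)$ under H3.
\end{theo}

\begin{proof}
We have $v-v^n=Q^{n+1}v-Q^{n+1}w^\flat$ and $\|v-w^\flat\|\le LD_0$. So (\ref{diff}), for the greedy strategy for $(v,n+1)$, gives
\begin{equation}\label{errtail}
0\le(v_i-v_i^n)(t,x)\le LD_0\,E[e^{-r(\tau_{n+1}-t)};N=n+1].
\end{equation}
Proposition \ref{tail}, in cases (A) and (B), yields the two explicit bounds.

For general $w$, Lemma \ref{hj} allows us to replace $w$ by a fixed iterate and assume $\|w-v\|\le\alpha/6$. It also gives $\sum_{l\ge0}\|Q^lw-v\|<\infty$, so the factor in front of $p_m(K)^{n-1}$ in Proposition \ref{tail} is bounded in $n$. We then apply (\ref{diff}) to the pairs $(w,v)$ and $(v,w)$. The last assertion follows from $(i)$ and from $(ii)$ with $\delta\to0$.
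\end{proof}

We now show that this ratio is attained.

\begin{theo}\label{lowfin}
Let $m\ge2$, $M=\min(LT,\beta)>\alpha$ and $p=p_m(M/\alpha)$, where $\beta=\infty$ is allowed. Let $X$ be a one-dimensional Brownian motion and $\psi_1=\dots=\psi_m=-L$. There are continuous functions $g_{ij}$ with values in $[\alpha,M]$ and $F_i$ with values in $[0,LT+1]$ such that
$$\lim_{n\to\infty}\big(v_i(0,x)-v^n_i(0,x)\big)^{1/n}=p\qquad\text{for every mode $i$ and every $x\in\R$.}$$
\end{theo}

The proof needs a martingale, function of $(s,X_s)$, whose leading coordinate passes through the modes cyclically and which survives each step with probability about $q$. We obtain it from the classical equidistribution of lacunary multiples of a Gaussian variable.

\begin{lem}\label{mart}
Let $X$ be a one-dimensional Brownian motion, $q\in(0,1)$, $c<1/\kappa_m(q)$, $\nu\ge2$ and $t'<t''$. There are a continuous function $U:[t',t'')\times\R\to[0,1]^m$ and disjoint compact intervals $I_1<\dots<I_{\nu+1}$ of positive length in $(t',t'')$ with the following properties. The process $U(s,X_s)$ is a martingale from every starting point, and for every $x$,
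$$P\big[(U_k-U_{k-1})(s,X_s^{t',x})>c\ \text{ for all }s\in I_k,\ 1\le k\le\nu\big]\ge q^\nu.$$
\end{lem}

\begin{proof}
Let $\Lambda$ be a large integer and let $\{\cdot\}$ denote the fractional part. Put $f(y)=e_l$ if $l$ is the first index in $\{1,\dots,\nu-1\}$ with $\{\Lambda^{2l}y\}\ge q$, and $f(y)=\pi^\nu(q)$ if there is none. Let $U(s,y)=Ef(y+B_{t''-s})$. This function is continuous, is $1$-periodic in $y$, and has the martingale property. Fix $\eta\in(0,q/4)$ with $(q-4\eta)^{\nu-1}>q^\nu$. For $1\le k\le\nu$ set
$$s_k=t''-\Lambda^{2-4k},\qquad A_k=\big\{y:\ \{\Lambda^{2l}y\}\in[\eta,q-\eta]\text{ for }1\le l<k\big\}.$$

We have $U(s_k,y)=Ef(Y)$ with $Y=y+\Lambda^{1-2k}Z$ and $Z$ standard normal. Let $\Lambda\to\infty$. For $l<k$ we have $\Lambda^{2l}|Y-y|\le|Z|/\Lambda$. So, uniformly in $y\in A_k$, the probability that $\{\Lambda^{2l}Y\}<q$ for all $l<k$ tends to $1$. Next consider the vector $(\{\Lambda^{2l}Y\})_{k\le l<\nu}$ on the torus. Its Fourier coefficient at a nonzero integer vector $(n_l)$ has modulus
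$$\exp\Big(-2\pi^2\Lambda^{2-4k}\Big(\sum_ln_l\Lambda^{2l}\Big)^2\Big),$$
which tends to $0$ and does not depend on $y$. Its law therefore tends to the uniform law, uniformly in $y$. By (\ref{pi}), uniformly on $A_k$,
$$U(s_k,y)\to\sum_{l=k}^{\nu-1}(1-q)q^{l-k}e_l+q^{\nu-k}\pi^\nu(q)=\pi^k(q).$$
Hence for large $\Lambda$ the infimum of $(U_k-U_{k-1})(s_k,\cdot)$ over $A_k$ exceeds $c$.

By the same Fourier argument, the probability that $\{\Lambda^{2l}X_{t''}^{t',x}\}\in[2\eta,q-2\eta]$ for all $l<\nu$ tends to $(q-4\eta)^{\nu-1}$, uniformly in $x$. The probability that $\Lambda^{2l}|X_{t''}-X_{s_k}|\le\eta$ for all $l<k\le\nu$ tends to $1$. Thus for large $\Lambda$,
$$\inf_xP[X^{t',x}_{s_k}\in A_k\text{ for all }k\le\nu]>q^\nu.$$
Fix such a $\Lambda$, with $s_1>t'$. By periodicity, $U$ is uniformly continuous away from $s=t''$. It now suffices to take for $I_k$, $k\le\nu$, short enough intervals around the $s_k$, and for $I_{\nu+1}$ any later interval.
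\end{proof}

\begin{proof}[Proof of Theorem \ref{lowfin}]
The upper limit is at most $p$ by Theorem \ref{upfin}. For the lower limit we place, for each $j\ge j_0$, a chain of about $j^4$ cheap switches near the point $(1/j,12j)$, followed by a cheap opportunity to default. In this proof $j$ and $l$ number the chains, and $j_0$ is a large integer.

\medskip
{\it Step 1: the $j$-th chain.} Put
$$\theta_j=j^{-1/2},\qquad M_j=M-3\theta_j,\qquad q_j=p_m\Big(\frac{M_j}{\alpha+5\theta_j}\Big),\qquad\nu_j=j^4+m.$$
Then $q_j\to p$. Choose an interval $J_j=[1/j,t_j'']$, with $t_j''<1/(j-1)$, so short that
\begin{equation}\label{short}
P\Big[\sup_{s\le|J_j|}|B_s|>\tfrac12\Big]\le\min\big(\tfrac12q_j^{\nu_j},\ \theta_j/M\big).
\end{equation}
Apply Lemma \ref{mart} on $J_j$ with $q=q_j$, $\nu=\nu_j$ and $c=(\alpha+4\theta_j)/M_j$. We omit the index $j$ from $U$, $I_k$ and $\nu$. Let $\phi_k\ge0$ be continuous, supported in $I_k$ and of integral $1$. Define the cutoffs
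$$\zeta_a(x)=1\wedge(a+1-|x-12j|)^+,\qquad\chi_k=1\wedge\frac{(M_j(U_k-U_{k-1})-\alpha-3\theta_j)^+}{\theta_j},$$
and the continuous, compactly supported functions
$$\rho^j_i(s,x)=M_j\phi_{\nu+1}(s)\zeta_3(x)U_i(s,x)+\frac{\theta_j}\nu\sum_{1\le k\le\nu,\ k-1\equiv i}\phi_k(s)\zeta_1(x)\chi_k(s,x).$$
Let $V^j_i(t,x)=E\int_t^T\rho_i^j(s,X_s^{t,x})ds$. This function is continuous and vanishes for $t\ge2/j$. The integral inside the expectation is at most $M_j+\theta_j=M-2\theta_j$. By the martingale property of $U$ and (\ref{short}),
\begin{equation}\label{approx}
|V^j_i-M_jU_i|\le\theta_j\quad\text{on }(I_1\cup\dots\cup I_\nu)\times[12j-2,12j+2].
\end{equation}

{\it Step 2: the sum of the chains.} Let $C_j$ be the set of $x$ for which $12j$ is a nearest point of $\{12l:l\ge j_0\}$. For $l\ne j$, the distance from $C_j$ to $[12l-4,12l+4]$ is at least $2|l-j|$. A Brownian motion travels that far in a given direction within time $2/l$ with probability at most $e^{-l(l-j)^2}$. So on $[0,T]\times C_j$, if $j_0$ is large,
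\begin{equation}\label{cross}
\sum_{l\ne j}V^l_i\le M\sum_{l\ne j}e^{-l(l-j)^2}\le Mje^{1-j}\le\theta_j.
\end{equation}
Put $\rho_i=\sum_j\rho^j_i$, $V_i=\sum_jV^j_i$ and $u_i=V_i-L(T-t)$. The first sum is locally finite and the second converges locally uniformly. Moreover
\begin{equation}\label{range}
0\le V_i\le M-\theta_j\quad\text{on }[0,T]\times C_j.
\end{equation}
Thus $u\in\cB$, and the martingale hypothesis of Lemma \ref{regret} holds.

We also have $u_i\le0$ if $j_0$ is large. Indeed, let $x\in C_j$. For $t\le2/j$ this follows from (\ref{range}), since $M\le LT$ and $\theta_j\ge2L/j$. For $2/j<t\le2/j_0$ we have $V_i\le\theta_j\le L(T-t)$ by (\ref{cross}). For later $t$ we have $V_i=0$.

\medskip
{\it Step 3: the costs.} For each $j$ choose disjoint open intervals $I_k'\supset I_k$ inside $J_j$, and let $O_{j,k}=I'_k\times(12j-5,12j+5)$ for $1\le k\le\nu_j+1$. These boxes are disjoint and form a locally finite family. Let $h_{j,k}$ be continuous with values in $[0,1]$, compactly supported in $O_{j,k}$, and equal to $1$ on $I_k\times[12j-4,12j+4]$. On $O_{j,k}$ with $k\le\nu_j$, set
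$$g_{k-1,k}=(1-h_{j,k})M+h_{j,k}\max(\alpha,V_k-V_{k-1}).$$
In all other cases let the switching cost be $M$. Finally set
$$F_i=1-u_i-\sum_jh_{j,\nu_j+1}.$$
These functions are continuous and have the stated ranges, and $u_i\ge\cM_iu$.

Suppose that $\rho_i^j>0$ at some point. If the first term of $\rho^j_i$ is positive, then $h_{j,\nu+1}=1$ and $u_i=-F_i$. Otherwise a term with $k-1\equiv i$ is positive. Then $M_j(U_k-U_{k-1})>\alpha+3\theta_j$, so $V_k-V_{k-1}>\alpha$ by (\ref{approx}) and (\ref{cross}). Since $h_{j,k}=1$ there, $u_i=u_k-g_{ik}$. Lemma \ref{regret}$(b)$ now gives $u=v$.

\medskip
{\it Step 4: the regret.} Start at $(0,x)$ in mode $i$, and let $j$ be large. Let $G_j$ be the event on which:
\begin{itemize}
\item $X_s\le12j+1$ for $s\le1/j$, and $|X_{1/j}-12j|\le\frac12$;
\item $|X_s-X_{1/j}|\le\frac12$ for $s\in J_j$;
\item $M_j(U_k-U_{k-1})(s,X_s)>\alpha+4\theta_j$ for all $s\in I_k$ and $k\le\nu$.
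\end{itemize}
By the reflection principle, the first condition has probability at least $e^{-Cj^3}$, where $C$ depends on $x$. By the Markov property, Lemma \ref{mart} and (\ref{short}),
$$P(G_j)\ge\tfrac12e^{-Cj^3}q_j^{\nu_j}.$$

We claim that every strategy with at most $j^4$ switches has $R\ge\theta_j/\nu$ on $G_j$. Suppose that $R<\theta_j/\nu$ on some path in $G_j$, and follow this path until the end of $I'_\nu$. It stays in $\bigcup_{l\le j}C_l$. It meets no box other than $O_{j,1},\dots,O_{j,\nu}$, since the others lie further to the right or come later. A default in this period would contribute $1$ to $R$. By (\ref{range}), a switch of cost $M$ would contribute at least $\theta_j$. So there is no default in this period, and every switch goes from $k-1$ to $k$ during $I'_k$, for some $k$.

Let $k_0\in\{1,\dots,m\}$ satisfy $k_0-1\equiv i$. The strategy enters $I'_{k_0}$ in mode $k_0-1$. Whenever it enters $I_k'$ in mode $k-1$, it must switch there. Otherwise $I_k$ would contribute $\theta_j/\nu$ to $R$, because $\zeta_1=\chi_k=1$ along the path. By induction it switches in each of $I'_{k_0},\dots,I'_\nu$. This makes at least $\nu-m+1>j^4$ switches, and the claim follows.

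For $(j-1)^4<n\le j^4$, Lemma \ref{regret}$(a)$ therefore gives
$$v_i(0,x)-v_i^n(0,x)\ge\frac{\theta_j}{2\nu_j}e^{-Cj^3}q_j^{\nu_j}.$$
Since $\nu_j/n\to1$, $j^3/n\to0$ and $q_j\to p$, the $n$-th root of the right side tends to $p$.
\end{proof}

The greedy strategies for $(v,n)$, $n\ge1$, extend one another, and together they form the usual optimal strategy. Let $N^*$ be its number of switches. Proposition \ref{tail} and (\ref{errtail}) give the following consequence.

\begin{cor}
Assume H1--H3 with $\min(LT,\beta)>\alpha$. Then
$$\limsup_nP(N^*>n)^{1/n}\le p_m(\min(LT,\beta)/\alpha).$$
For the data of Theorem \ref{lowfin}, started at time $0$, the limit exists and equality holds.
\end{cor}

\section{The exact rate of convergence in infinite horizon}

In this section $K=L/(r\alpha)>1$ and $p=p_m(K)$.

\begin{theo}\label{upinf}
Assume H1 and H2 in infinite horizon. Then $0\le v-v^n\le2\alpha K^2p^n$ for all $n\ge0$. For every $w\in\cB$ there is a constant $C$ such that $\|Q^nw-v\|\le Cp^n$ for all $n\ge0$.
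\end{theo}

\begin{proof}
The proof of Theorem \ref{upfin}$(i)$ applies unchanged, with case (A) of Proposition \ref{tail} and $LD_0=K\alpha$.
\end{proof}

In the matching example the modes are profitable in turn. Discounting plays the part that the survival probability played in Section 4.

\begin{theo}\label{lowinf}
Let $m\ge2$, $d=1$, $b=1$, $\sigma=0$ and $g_{ij}=\alpha$, and let $F_i\ge0$ be any continuous functions. There are $C^\infty$ functions $\psi_i:\R\to[0,L]$ and a constant $c>0$ such that
$$\|v-v^n\|\ge c\,p^n\qquad\text{for all }n\ge0.$$
Moreover, for every $x$ there is $c(x)>0$ such that $\max_i(v_i-v_i^n)(x)\ge c(x)n^{-2}p^n$ for all $n\ge1$.
\end{theo}

\begin{proof}
{\it Step 1: a periodic profile.} Define $h>0$ by $e^{-rh}=p$. Let $\psi_i^*(y)=L$ if $\lfloor y/h\rfloor\equiv i$, and $\psi^*_i(y)=0$ otherwise. Put $u_i^*(y)=\int_0^\infty e^{-rs}\psi_i^*(y+s)ds$. Then $u^*(kh)=K\alpha\,\pi^k(p)$, and on $[kh,(k+1)h]$ the vector $u^*$ moves along the segment joining its two end values. By (\ref{pi}), there is $c_0>0$ such that
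\begin{equation}\label{ustar}
c_0\le u_i^*\le L/r,\qquad|u_i^*-u_j^*|\le\alpha,\qquad u^*_k(kh)-u^*_{k-1}(kh)=\alpha.
\end{equation}
With the profits $\psi^*$, following the profitable mode is exactly as good as never switching. We now slow the profile down slightly. This makes the profits smooth and makes every switch strictly necessary.

\medskip
{\it Step 2: the data.} Put $\eta_k=\frac h2p^{|k|}$ for $k\le0$ and $\eta_k=\frac h2(1+k)^{-2}$ for $k>0$, so that $\Sigma=\sum_{k\in\mathbb Z}\eta_k<\infty$. Let $x_0=0$ and $x_{k+1}-x_k=h+\eta_k$. Fix a smooth function $\omega:[0,\infty)\to[0,1]$ which vanishes near $0$, equals $1$ on $[1,\infty)$ and satisfies $\int_0^1\omega=\frac12$. On $[x_k,x_{k+1}]$ set
$$f(x)=\omega\big(\min(x-x_k,\,x_{k+1}-x)/\eta_k\big).$$
Then $f$ is smooth and vanishes near each $x_k$. With $c_1=2\int_0^1\omega(1-\omega)>0$, we have
$$\int_{x_k}^{x_{k+1}}f=h,\qquad\int_{x_k}^{x_{k+1}}f(1-f)=c_1\eta_k.$$
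Let $u_i(x)=u_i^*(\int_0^xf)$. This function is smooth, since it is constant near each $x_k$. On $[x_k,x_{k+1}]$ define
\begin{align*}
\psi_i&=fL+(1-f)ru_i,&\rho_i&=0&&\text{if }i\equiv k,\\
\psi_i&=(1-f)^2ru_i,&\rho_i&=f(1-f)ru_i&&\text{if }i\not\equiv k.
\end{align*}
These functions are smooth on $\R$, and $0\le\psi_i\le L$, so H2 holds. From $(u_i^*)'=ru_i^*-\psi^*_i$ we get $ru_i-u_i'=\psi_i+\rho_i$. By (\ref{ustar}), $u_i\ge\cM_iu$. Hence Lemma \ref{regret}$(a)$ applies.

\medskip
{\it Step 3: $v_k\ge u_k$ on $[x_k,x_{k+1}]$.} Use the identity $v=Qv$, stopping at $x_{k+1}$ and switching to mode $k+1$. Since $\rho_k=0$ on this interval and $u_k=u_{k+1}-\alpha$ at $x_{k+1}$, we obtain
$$(v_k-u_k)(x)\ge e^{-r(x_{k+1}-x)}(v_{k+1}-u_{k+1})(x_{k+1}).$$
We iterate this inequality. As $v-u$ is bounded, the right side tends to $0$.

\medskip
{\it Step 4: the regret.} Start at $x\in[x_k,x_{k+1})$ in mode $k$, and consider a strategy with at most $n$ switches. For $l\ge k$ we have $e^{-r(x_{l+1}-x)}\ge e^{-r\Sigma}p^{l+1-k}$. If the strategy defaults before $X$ reaches $x_{k+n+2}$, then $R\ge c_0e^{-r\Sigma}p^{n+2}$.

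Suppose that it does not. To use mode $l$ at some point of $(x_l,x_{l+1})$ for every $l=k+1,\dots,k+n+1$ would take $n+1$ switches. So for one of these $l$ it never uses mode $l$ on $(x_l,x_{l+1})$, and then
$$R\ge e^{-r\Sigma}p^{l+1-k}\,rc_0c_1\eta_l.$$
By Step 3 and Lemma \ref{regret}$(a)$, there is $c_2>0$, independent of $k$, $x$ and $n$, such that
$$(v_k-v_k^n)(x)\ge c_2\min_{k<l\le k+n+1}p^{l-k}\eta_l.$$
For $k=-n-1$ every term in the minimum equals $\frac h2p^{n+1}$, which proves the first assertion. For fixed $k$ the minimum is at least a constant times $n^{-2}p^n$, which proves the second.
\end{proof}

Theorems \ref{upinf} and \ref{lowinf} combine as follows.

\begin{cor}
Fix $m\ge2$, $r>0$ and $L>r\alpha>0$. Let ${\cal E}_n$ be the supremum of $\|v-v^n\|$ over all infinite horizon data satisfying H1 and H2. There is $c>0$ such that
$$c\,p_m(K)^n\le{\cal E}_n\le2\alpha K^2p_m(K)^n\qquad(n\ge0).$$
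The same holds if the supremum is restricted to smooth profits and constant costs $g_{ij}=\alpha$. The smallest ratio that is valid for every number of modes is $1-r\alpha/L$.
\end{cor}

\begin{rem}
The profits in \cite{E} may grow polynomially. In either horizon, suppose that $\Psi=\max_i|\psi_i|$ has a finite expected discounted integral. Define $v^n$ as the supremum of $J$ over strategies with at most $n$ switches, and let $v=\lim v^n$. Truncating the profits at $\pm\ell$ in $J$ gives, for $K=2\ell D_0/\alpha>1$,
$$(v_i-v_i^n)(t,x)\le2E\int_t^Te^{-r(s-t)}(\Psi(s,X_s)-\ell)^+ds+2\alpha K^2p_m(K)^n.$$
We do not claim that this bound is sharp for unbounded profits.
\end{rem}

\end{document}
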